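\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathfrak C}
\newcommand{\cost}{\operatorname{Cost}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\xs}{x^\star}
\newcommand{\hA}{\widehat A}
\newcommand{\hG}{\widehat G}
\newcommand{\hQ}{\widehat Q}

\title{Minimax Rates of Brownian Approximation\\ over All Stochastic Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

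\begin{document}
\maketitle

\begin{abstract}
Path-based inference for stochastic approximation replaces the partial-sum
process of the iterates by a Brownian motion. For the Robbins--Monro
recursion, the known Prokhorov bounds on this replacement approach
$T^{-1/6}$. Li, Liang, and Zhang asked for the best rate when the algorithm
may be chosen freely. We answer this question for i.i.d.\ data with more than
six moments and one oracle query per observation. For mean fields with a cubic
Taylor remainder, the minimax rate is exactly $T^{-1/3}$, with no logarithmic
factor, and further smoothness does not improve it. If the iterates must stay
bounded, the rate is exactly $T^{-1/4}$, and a quadratic remainder suffices.
We also find the optimal exponent under a budget on the cumulative squared
error of the iterates. We do so for every polynomial budget in the cubic case
and for budgets up to $T^{6/7}$ in the quadratic case. In the latter case,
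$T^{-1/6}$ can be beaten only by spending more than order $\sqrt T$. The upper
bounds come from a recursive, horizon-free algorithm and hold for the
vector-valued path in the uniform norm. The lower bounds come from a pair of
Gaussian oracles and hold for every algorithm.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications.}
Primary 62L20, 60F17; secondary 62C20, 62L05.

\section{Introduction}

A stochastic approximation (SA) algorithm searches for a root $\xs$ of a
function that can only be evaluated with noise \cite{RM}. The average of its
iterates $x_t$ can be made asymptotically efficient \cite{Ruppert,PJ}. More is
true: the partial-sum process
\begin{equation}\label{eq:path}
 \Phi_T(n/T)=\frac1{\sqrt T}\sum_{t=1}^n(x_{t+1}-\xs),\qquad n=0,\dots,T,
\end{equation}
interpolated linearly, converges to a Brownian motion $Z_\star$ with the
efficient covariance. Random-scaling confidence intervals rest on this limit
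\cite{Lee}.

Li, Liang, and Zhang \cite{LLZ} quantified the convergence for the
Robbins--Monro recursion with step sizes proportional to $t^{-\alpha}$. Small
steps make the path too smooth to resemble Brownian motion, and large steps
expose it to the nonlinearity of the mean field. After these effects are
balanced, their Prokhorov exponent increases to $1/6$ as more moments become
available. Their lower bounds concern the same recursion, so they do not show
whether the obstruction belongs to the algorithm or to the problem. Their
paper ends with the question that we study here:
\begin{center}
\emph{How close to Brownian motion can any algorithm bring its partial-sum path?}
\end{center}

\subsection{Our contributions}

The answer depends on how far from the root the algorithm may go. We measure
this by the classical cost of a sequential design \cite{LR},
\[
 \cost_T=\E\sum_{t=1}^T\|x_{t+1}-\xs\|^2 .
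\]
Let $s\in[2,3]$ be the order of the Taylor remainder of the mean field at the
root. The smoothness condition in \cite{LLZ} corresponds to $s=2$. Among
algorithms with $\cost_T\le T^r$, we show that the best worst-case Prokhorov
distance is $T^{-a^\star(r)+o(1)}$, where
\begin{equation}\label{eq:exponent}
 a^\star(r)=\min\left\{\frac r2,\ \frac{\max\{r,\,1-1/s\}}3,\ \frac13\right\}.
\end{equation}
This holds for all $r>0$ if $s\ge8/3$, and for $r\le12(s-1)/(9s-4)$ otherwise.
In the remaining range we prove the lower bound but do not match it. The main
cases are listed below. Entries without $o(1)$ are sharp up to constants.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Restriction on the algorithm & Smoothness & Minimax rate\\
\midrule
cost $O(T^r)$, \ $0<r\le1/3$ & $s=2$ & $T^{-r/2+o(1)}$\\
cost $O(T^r)$, \ $1/3\le r<1/2$ & $s=2$ & $T^{-1/6+o(1)}$\\
cost $O(T^r)$, \ $1/2\le r<6/7$ & $s=2$ & $T^{-r/3}$\\
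bounded iterates & $2\le s\le3$ & $T^{-1/4}$\\
none & $8/3<s\le 3$ & $T^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}

The recursions in \cite{LLZ} have cost $O(T^{1-\alpha})$ with $\alpha>1/2$. At
such a cost, their limiting exponent $1/6$ is therefore optimal among all
algorithms. At a higher cost it can be exceeded, and for smooth mean fields it
can be doubled. The algorithm that does so runs an ordinary SA recursion and
keeps track of the fluctuations that the recursion has smoothed away. It
returns them to the path through a small number of corrective queries.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for coordinate
vectors, and $\clip_b$ for the projection onto the centered ball of radius
$b$. A quadratic map $Q$ is identified with a linear map from symmetric
matrices to $\R^d$, and $Q[v]=Q(vv^\top)$. Constants $C,c>0$, including those
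implicit in $O(\cdot)$ and $\asymp$, may depend on fixed exponents and on the
parameters of the oracle class. They do not depend on the horizon or on the
oracle within the class.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the minimax problem and
Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the
upper bounds. Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:conclusion} concludes. The appendix proves two auxiliary
lemmas and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Oracles and algorithms}

An oracle $\cM$ consists of a measurable map $H(x,\xi)\in\R^d$, defined for
$x\in\R^d$, and a law for $\xi$. Its mean field is $g(x)=\E H(x,\xi)$. At time
$t$, an algorithm chooses an iterate $x_t$ and observes $H(x_t,\xi_t)$, where
$\xi_1,\xi_2,\dots$ are i.i.d. The iterate may be any measurable function of
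earlier responses and an independent random seed. As in \cite{LLZ}, the points
summed in \eqref{eq:path} are the points at which the oracle is queried. An
algorithm may know $T$ and the oracle class. It is \emph{horizon-free} if it
does not use $T$.

\subsection{Model assumptions}

Fix $d\ge1$, $s\in[2,3]$, $p>2$, and $L\ge\max\{2,\|\zeta\|_{L^p}\}$, where
$\zeta$ is standard normal in $\R^d$. The class $\cC_s$ consists of the
oracles that satisfy the following conditions for all $x\in\R^d$.

\begin{assumption}[Stability]\label{ass:stable}
The mean field has a root $\xs$ with $\|\xs\|\le L$. For some symmetric matrix
$P$ with $I\preceq P\preceq LI$,
\[
 \langle x-\xs,Pg(x)\rangle\ge\|x-\xs\|^2/L .
\]
\end{assumption}

\begin{assumption}[Smoothness at the root]\label{ass:smooth}
For some matrix $G$ and quadratic map $Q$, both of norm at most $L$,
\[
 \|g(x)-G(x-\xs)-Q[x-\xs]\|\le L\|x-\xs\|^s .
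\]
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The matrix $S=\operatorname{Cov}H(\xs,\xi)$ satisfies $S\succeq I/L$, and
\[
 \|H(x,\xi)\|_{L^p}\le L(1+\|x-\xs\|),\qquad
 \|H(x,\xi)-H(\xs,\xi)\|_{L^2}\le L\|x-\xs\| .
\]
\end{assumption}

The algorithm does not know $\xs$, $P$, $G$, $Q$, or $S$.
Assumption~\ref{ass:stable} takes the place of the trajectory moment bound in
\cite{LLZ}, which refers to a particular recursion. Letting $x\to\xs$ gives
$\langle v,PGv\rangle\ge\|v\|^2/L$, and hence
\begin{equation}\label{eq:G}
 \|G^{-1}\|\le L^2,\qquad \|G^{-1}S^{1/2}\|\le L^3,\qquad
 \|e^{-tG}\|\le\sqrt L\,e^{-t/L^2}\quad(t\ge0).
\end{equation}
The Brownian target is $Z_\star=G^{-1}S^{1/2}W_\star$, where $W_\star$ is a
standard Brownian motion in $\R^d$.

\subsection{Path-space metrics and minimax error}

For laws on a metric space, the Prokhorov distance is the infimum of those
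$\varepsilon$ for which $\mu_1(F)\le\mu_2(F^\varepsilon)+\varepsilon$ for all
Borel sets $F$. Here $F^\varepsilon$ is the $\varepsilon$-neighborhood of $F$.
On a complete separable space, it is also the infimum of those $\varepsilon$
for which some coupling is within distance $\varepsilon$ with probability at
least $1-\varepsilon$ \cite{Strassen}.

We write $\dP^\infty$ for this distance on $C([0,1],\R^d)$ with the uniform
norm. Following \cite{LLZ}, we write $\dP$ for the distance between scalar
paths under the Skorokhod metric
\[
 d_{\mathrm S}(f_1,f_2)=\inf_\lambda\max\left\{
 \sup_{t<t'}\left|\log\frac{\lambda(t')-\lambda(t)}{t'-t}\right|,\
 \sup_t|f_1(\lambda(t))-f_2(t)|\right\},
\]
where $\lambda$ ranges over increasing homeomorphisms of $[0,1]$. For a budget
$B\in[1,\infty]$, define
\[
 \cD_T(B)=\inf\ \sup_{\cM\in\cC_s}\ \sup_{\|\theta\|=1}
 \dP(\theta^\top\Phi_T,\theta^\top Z_\star).
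\]
The infimum is over algorithms with $\cost_T\le B$ for every $\cM\in\cC_s$.
Define $\cD_T^{\mathrm{bd}}(A)$ in the same way, using algorithms whose
iterates always satisfy $\|x_t\|\le A$. The inner supremum is at most
$\dP^\infty(\Phi_T,Z_\star)$. We prove the upper bounds for $\dP^\infty$ and
the lower bounds for $\dP$, so the minimax results hold for both distances.

\section{Main Results}\label{sec:main}

\subsection{Upper Bounds}

Put
\[
 a_s=\frac{s-1}{3s}\in\Big[\frac16,\frac29\Big],\qquad
 \bar a_s=\frac{4(s-1)}{9s-4}\ge\frac27 .
\]
Note that $\bar a_s>1/3$ exactly when $s>8/3$.

The algorithm has a target exponent $a\in(0,1/3]$ and a mode
$\iota\in\{0,1\}$. It uses the constant $K=25\sqrt d\,L^3$ and the design
\[
 \cV=\{0\}\cup\{\pm e_i\}\cup\{\pm(e_i+e_j)/2:i<j\}.
\]
The points of $\cV$ sum to zero, and a polynomial of degree two is determined
by its values on $\cV$. Let $\Pi(x)=x$ if $\|x\|\le2L^2$, and $\Pi(x)=0$
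otherwise. In stage $k\ge1$, set $N=2^k$ and
\[
 \ell=\lceil N^{1-2a}\rceil,\quad w=\lceil N^{1-3a}\rceil,\quad
 m=|\cV|\lceil N^{2a}\rceil,\quad \rho=\frac{3w}{\ell},\quad
 \tau=\sqrt\ell,\quad b=N^{1/p}.
\]
The probe radius $h$ and step size $\eta$ are
\[
 h=N^{-\frac{1-a}{2s}},\ \ \eta=(h/N)^{2/3}\quad\text{in mode 1},\qquad
 h=N^{-\frac{1-3a}2},\ \ \eta=N^{2a-1}\quad\text{in mode 0}.
\]

\begin{algo}[SA with corrective queries]\label{alg}
Initialize $u$, $z$, $\hA$, and $\hQ$ at zero. In stage $k=1,2,\dots$, set
$D=0$ and $q=0$, and run $m$ \emph{windows}. Each window has three parts.
\begin{enumerate}
\item Repeat $\ell$ times. Make a \emph{main query} at $u$, let $y$ be the
response after applying $\clip_b$, and update
\[
 D\leftarrow D+\rho(u-z)-(1+\rho)\hA\big(\iota y-\hQ[u-z]\big),\qquad
 u\leftarrow\Pi(u-\eta y).
\]
If now $\|D\|>K\tau$, make a \emph{correction}: query the point
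$z+\clip_{2K\tau}(D)/w$ exactly $w$ times, then set $D\leftarrow0$ and
$q\leftarrow q+1$.
\item Make $w$ \emph{probes} at points $z+hv$, with $v$ running cyclically
through $\cV$ over the stage.
\item Make $(2-q)_+w$ \emph{idle queries} at $z$, then set
$q\leftarrow(q-2)_+$.
\end{enumerate}
At the end of the stage, let $\bar y_v$ be the mean clipped response to the
probes with direction $v$. Fit $v\mapsto\hat y+h\hG v+h^2\hQ[v]$ to
$(\bar y_v)_{v\in\cV}$ by least squares. Set $\hA=\hG^{-1}$ if this inverse
exists and has norm at most $K$, and $\hA=0$ otherwise. Replace $z$ by the
mean of the stage's main query points. Responses to corrections and idle
queries are discarded.
\end{algo}

The algorithm is horizon-free and stores $O(d^3)$ numbers.

\begin{theorem}[Brownian approximation with corrective queries]\label{thm:upper}
Let $0<a<1/2-1/p$. The following bounds hold for all $T\ge2$, uniformly over
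$\cC_s$.
\begin{enumerate}
\item[(i)] If $a_s\le a\le1/3$ and $a<\bar a_s$, then Algorithm~\ref{alg} in
mode 1 satisfies
\[
 \dP^\infty(\Phi_T,Z_\star)\le CT^{-a},\qquad \cost_T\le CT^{3a}.
\]
\item[(ii)] If $a\le a_s$, then for every $\gamma>0$, Algorithm~\ref{alg} in
mode 0 satisfies
\[
 \dP^\infty(\Phi_T,Z_\star)\le C_\gamma T^{-a+\gamma},\qquad
 \cost_T\le C_\gamma T^{2a+\gamma}.
\]
\end{enumerate}
In both cases, $\sup_t\|x_t\|\le C$ if $a\le1/4$, and $x_t\to\xs$ almost
surely if $a<1/4$.
\end{theorem}

\noindent\textit{\textbf{The role of each part.}}
The Newton term $\hA y$ restores the fluctuations that the recursion smooths
out, and the term $\hA\hQ$ removes its curvature bias. Adding these terms to
the main iterates would move all of them away from the root. We collect the
terms in $D$ and release them only when they reach the tolerance $K\tau$. The
idle queries keep the fraction of auxiliary queries almost deterministic. That
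fraction is of order $T^{-a}$, and its effect on the law of the path is to
inflate the variance by a factor $1+O(T^{-a})$.

\medskip
\noindent\textit{\textbf{Consequences for inference.}}
Suppose that a functional is Lipschitz in the uniform norm and has a bounded
density under $Z_\star$. By coupling, part (i) bounds the Kolmogorov error for
this functional by $O(T^{-a})$. For a scalar projection $f$, this applies to
\[
 |f(1)|-c\Big(\int_0^1\{f(t)-tf(1)\}^2\,dt\Big)^{1/2},
\]
because the Brownian endpoint is independent of the bridge. Hence
random-scaling intervals computed from Algorithm~\ref{alg} have coverage error
$O(T^{-a})$. We do not claim that this is optimal for any single functional.

\subsection{Lower Bounds for All Algorithms}

Let $T\ge16$, $h\in[T^{-1/(2s)},1]$, and $\phi(v)=e^{-v^2/2}$. Consider two
oracles $\cM_0,\cM_1$ of the form $H_j(x,\xi)=g_j(x)+\xi$, with $\xi$ standard
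normal and
\begin{equation}\label{eq:pair}
 g_0(x)=x-\frac{1-\phi(e_1^\top x/h)}{\sqrt T}\,e_1,\qquad
 g_1(x)=x-\frac{e_1}{\sqrt T}.
\end{equation}
Their roots are $0$ and $e_1/\sqrt T$, and both have $G=S=I$. Both belong to
$\cC_s$ with $P=I$. For $g_0$, this follows from
\[
 \|g_0(x)-x\|\le\frac{\|x\|}{h\sqrt T}\le\frac{\|x\|}2,\qquad
 \Big|1-\phi(v)-\frac{v^2}2\Big|\le|v|^s,\qquad h^2\ge h^s\ge T^{-1/2}.
\]

\begin{theorem}[Two-oracle lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ with the following property. Let
$T\ge T_0$, take any algorithm, and let $\varepsilon_T$ be the larger of the
values of $\dP(e_1^\top\Phi_T,e_1^\top Z_\star)$ under $\cM_0$ and $\cM_1$.
\begin{enumerate}
\item[(i)] Without any restriction, $\varepsilon_T\ge cT^{-1/3}$.
\item[(ii)] If $\cost_T\le B$ under $\cM_0$, where $B\ge1$, then
$\varepsilon_T\ge c\max\{B^{-1/2},(B+Th^2)^{-1/3}\}$.
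\item[(iii)] If $\|x_t\|\le A$ for all $t$, where $A\ge1$, then
$\varepsilon_T\ge c\min\{(Th^2)^{-1/3},A^{-1/2}T^{-1/4}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
The two mean fields differ appreciably only where $|e_1^\top x|$ is of order
$h$ or less. If the endpoint is within $\varepsilon$ of its efficient Gaussian
law under both oracles, then the algorithm has collected all but a fraction
$O(\varepsilon)$ of the available information. It can thus afford only
$O(\varepsilon T)$ distant queries.

On the other hand, a path within $\varepsilon$ of Brownian motion makes order
$\varepsilon^{-2}$ moves of size $\varepsilon$. This forces
$\sum_t\|x_t-\xs\|\ge c\sqrt T/\varepsilon$. When $\varepsilon$ is much
smaller than $(Th^2)^{-1/3}$, nearby queries cannot supply these moves.
Supplying them with $O(\varepsilon T)$ distant queries costs at least order
$(\sqrt T/\varepsilon)^2/(\varepsilon T)=\varepsilon^{-3}$. It also takes at
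least one query per move, so $\varepsilon^{-2}=O(\varepsilon T)$.
Appendix~\ref{app:lower} gives the full proof.
\end{proof}

Part (i) holds with $h=1$. In that case $g_0$ is analytic, and each derivative
of $g_0(x)-x$ is $O(T^{-1/2})$. No smoothness assumption can therefore improve
the rate $T^{-1/3}$. For $h=T^{-1/4}$, the pair satisfies the mean-field and
noise assumptions of \cite{LLZ} with constants independent of $T$. By
comparison, the nonlinear lower bound in that paper uses a remainder constant
that grows with $T$.

\subsection{The Minimax Rates}

\begin{theorem}[Optimal Brownian approximation]\label{thm:minimax}
Let $p>6$. The following statements hold as $T\to\infty$.
\begin{enumerate}
\item[(i)] If $s>8/3$, then $\cD_T(\infty)\asymp T^{-1/3}$.
\item[(ii)] For every $s\in[2,3]$ and every sufficiently large fixed $A$,
$\cD_T^{\mathrm{bd}}(A)\asymp T^{-1/4}$.
\item[(iii)] If $1-1/s\le r\le1$ and $r<3\bar a_s$, then
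$\cD_T(C_0T^r)\asymp T^{-r/3}$ for every sufficiently large fixed $C_0$.
\item[(iv)] Let $r>0$. If $s\ge8/3$ or $r\le3\bar a_s$, then
$\cD_T(T^r)=T^{-a^\star(r)+o(1)}$, with $a^\star$ given by
\eqref{eq:exponent}.
\end{enumerate}
\end{theorem}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:lower} with $h=T^{-1/(2s)}$, for
which $Th^2=T^{1-1/s}=T^{3a_s}$. The upper bounds in (i)--(iii) are
Theorem~\ref{thm:upper}(i) with $a=1/3$, $1/4$, and $r/3$.

For (iv), suppose first that $a^\star(r)\le a_s$. Every $a<a^\star(r)$ has
$2a<r$, so Theorem~\ref{thm:upper}(ii) meets the budget for large $T$. If
$a^\star(r)>a_s$, then $a^\star(r)=\min\{r,1\}/3\le\bar a_s$, and
Theorem~\ref{thm:upper}(i) meets the budget for large $T$ whenever
$a_s<a<a^\star(r)$. In both cases, let $a\uparrow a^\star(r)$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{sec:upper}

We first compare the partial sums within one stage with a slightly dilated
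Brownian motion. We then remove the dilation and join the stages.

\subsection{Probability and coupling tools}

We suppress the stage index. A stage has $n=m\ell\ge N$ main queries and
$\nu=mw/|\cV|$ probes in each direction. Under either set of hypotheses in
Theorem~\ref{thm:upper}, we have $\rho\le3$ and
\begin{equation}\label{eq:scales}
\begin{gathered}
 n\asymp N,\qquad \nu\asymp N^{1-a},\qquad w\asymp N^{1-3a},\qquad
 \rho\asymp N^{-a},\qquad \tau\asymp N^{1/2-a},\\
 b\le\tau N^{-c},\qquad b^2\eta\le1,\qquad N^{c-1}\le\eta\le N^{-1/2},\qquad
 \sqrt\eta\le h\le N^{-c}.
\end{gathered}
\end{equation}
Parameters of consecutive stages agree up to constant factors. Main queries
and probes have norm at most $2L^2+1$. On every sample path,
\begin{equation}\label{eq:crude}
 \text{a stage makes at most $CN^2$ queries, each of norm at most }
 C(1+\tau/w)\le CN .
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement
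has probability $O(N^{-\beta})$ for every $\beta$, uniformly over $\cC_s$. We
write $Y\prec\sigma$, or $Y=O_\prec(\sigma)$, if $\|Y\|\le N^\gamma\sigma$
w.o.p.\ for every $\gamma>0$. If $Y$ carries a time index within the stage,
the bound refers to the maximum over that index.

The type of each query is decided before its observation is drawn. Without
changing the law of the iterates, we may thus draw the observations from
independent i.i.d.\ \emph{arrays}. Each stage has one array for its main
queries and one for each probe direction. We use two published inequalities.

\begin{lemma}\label{lem:cited}
Let $\mu\ge2$.
\begin{enumerate}
\item[(a)] \textup{(G\"otze and Zaitsev \cite{GZ}.)} Let
$\zeta_1,\dots,\zeta_n$ be centered i.i.d.\ vectors in $\R^d$ whose covariance
has extreme eigenvalues $\sigma_1^2\ge\sigma_d^2>0$. They can be coupled with
i.i.d.\ centered Gaussian vectors $\zeta_j'$ of the same covariance so that
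\[
 \Big\|\max_{i\le n}\Big\|\sum_{j\le i}(\zeta_j-\zeta'_j)\Big\|\Big\|_{L^\mu}
 \le C(\mu,d)\frac{\sigma_1}{\sigma_d}\big(n\E\|\zeta_1\|^\mu\big)^{1/\mu}.
\]
\item[(b)] \textup{(Burkholder \cite[Theorem~21.1]{Burk}.)} If $(\chi_j)$ are
martingale differences in $\R^d$ with $\|\chi_j\|\le b'$, and $\E_{j-1}$
denotes conditional expectation given the past, then
\[
 \Big\|\max_{i\le n}\Big\|\sum_{j\le i}\chi_j\Big\|\Big\|_{L^\mu}
 \le C(\mu,d)\Big\{\Big\|\Big(\sum_{j\le n}\E_{j-1}\|\chi_j\|^2\Big)^{1/2}
 \Big\|_{L^\mu}+b'\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Clipped noise]\label{lem:noise}
For $\|x\|\le2L^2+1$, the vector $y=\clip_bH(x,\xi)$ satisfies
\begin{equation}\label{eq:clip}
 \E y=g(x)+O(b/N),\qquad \E yy^\top=S+O(\|x-\xs\|+b^2/N).
\end{equation}
Moreover, a standard Brownian motion $W$ can be attached to each array so that
the resulting pairs are independent and the following holds. Let
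$v_1,\dots,v_{n'}$ be the queries served by the array, and let $y_j$ be the
clipped responses. If $v_j-\xs\prec\sigma$ for a deterministic $\sigma\ge1/N$,
then
\[
 \sum_{j\le i}\{y_j-g(v_j)\}+S^{1/2}W(i)\prec b+\sigma\sqrt{n'} .
\]
\end{lemma}

Coupling $\lambda W$ with $W$ itself would lose a logarithm in the Prokhorov
distance. The next lemma avoids this loss.

\begin{lemma}[Removing a dilation]\label{lem:dilate}
For $\lambda\ge1$ and $x\ge1$, standard Brownian motions $W,W^*$ on $[0,n]$
can be coupled so that
\[
 \Pp\Big(\sup_{t\le n}\|\lambda W(t)-W^*(t)\|>C(\lambda-1)x\sqrt n\Big)
 \le C(\lambda-1)e^{-x^2/4},
\]
where $C$ depends only on $d$.
\end{lemma}

Lemmas~\ref{lem:noise} and~\ref{lem:dilate} are proved in
Appendix~\ref{app:aux}.

\subsection{Decomposition and analysis of one stage}

Let $u_1,\dots,u_n$ be the main queries, $y_1,\dots,y_n$ their clipped
responses, and $W$ the Brownian motion of their array. Let $u_{n+1}$ be the
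final value of $u$. Put $\Delta_j=u_j-\xs$ and
\[
 Y(i)=\sum_{j\le i}y_j,\qquad \Gamma(i)=\sum_{j\le i}\Delta_j\Delta_j^\top,
 \qquad Z(i)=G^{-1}S^{1/2}W(i).
\]

\subsubsection*{Step 1: The main recursion}

Let $V_j=\langle\Delta_j,P\Delta_j\rangle$. The map $\Pi$ does not increase
the $P$-distance to $\xs$. Indeed, the squared distance is at most $L^3$ at
the origin and at least $(2L^2-L)^2\ge L^3$ at any point that $\Pi$ moves.

Fix an integer $\mu\ge1$ and expand the $2\mu$th power of the $P$-norm of
$\Delta_j-\eta y_j$. We use Assumption~\ref{ass:stable}, \eqref{eq:clip}, and
the bounds $b/N\le\sqrt\eta$ and
$\E_{j-1}\|y_j\|^{2\mu}\le Cb^{2\mu-2}\le C\eta^{1-\mu}$. Together with
Young's inequality, they give
\begin{align*}
 \E_{j-1}V_{j+1}^\mu
 &\le(1-2c\eta)V_j^\mu
 +C\big(\eta^{3/2}V_j^{\mu-1/2}+\eta^2V_j^{\mu-1}+\eta^{\mu+1}\big)\\
 &\le(1-c\eta)V_j^\mu+C\eta^{\mu+1}.
\end{align*}
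Since $V_1$ is bounded and $n\eta\ge N^c$, each stage ends with
$\E V_{n+1}^\mu\le C\eta^\mu$. The same recursion then gives
$\E V_j^\mu\le C\eta^\mu$ throughout the next stage. As $\mu$ is arbitrary,
$\Delta_j\prec\sqrt\eta$.

In particular, w.o.p.\ $\Pi$ is inactive during the stage, and then
$Y(i)=(\Delta_1-\Delta_{i+1})/\eta$. Thus
\begin{equation}\label{eq:main}
 \Delta_j\prec\sqrt\eta,\qquad Y(i)\prec\eta^{-1/2},\qquad \Gamma(i)\prec N\eta.
\end{equation}
Lemma~\ref{lem:noise} and Assumption~\ref{ass:smooth} now yield
\begin{equation}\label{eq:expand}
 \sum_{j\le i}\Delta_j=Z(i)+G^{-1}Y(i)-G^{-1}Q(\Gamma(i))
 +O_\prec\big(N\eta^{s/2}+\sqrt{N\eta}+b\big).
\end{equation}
Every term on the right is $O_\prec(\sqrt N)$. Applied to the previous stage,
this shows that the current center satisfies
\begin{equation}\label{eq:center}
 z-\xs\prec N^{-1/2},\qquad
 \Gamma'(i)\coloneqq\sum_{j\le i}(u_j-z)(u_j-z)^\top
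 =\Gamma(i)+O_\prec(\sqrt{N\eta}).
\end{equation}

We also need the leading term of $\Gamma$. When $\Pi$ is inactive,
\[
 \sum_{j\le i}(y_j\Delta_j^\top+\Delta_jy_j^\top)
 =\eta\sum_{j\le i}y_jy_j^\top
 +\frac{\Delta_1\Delta_1^\top-\Delta_{i+1}\Delta_{i+1}^\top}{\eta}.
\]
The last term is $O_\prec(1)$. By Lemma~\ref{lem:cited}(b), replacing the
summands by their conditional means changes the left side by
$O_\prec(\sqrt{N\eta}+b)$ and the right side by
$O_\prec(\eta b\sqrt N+\eta b^2)$. In the first of these bounds, $b$ can be
replaced by $b\sqrt\eta$. To see this, apply the lemma to the summands
multiplied by the predictable indicators
$1\{\|\Delta_j\|\le N^\gamma\sqrt\eta\}$, which all equal one w.o.p.

By \eqref{eq:clip}, the sums of conditional means are
$G\Gamma(i)+\Gamma(i)G^\top$ and $i\eta S$, up to
$O_\prec(N\eta^{3/2}+b\sqrt\eta+b^2\eta)$. By \eqref{eq:scales}, all these
errors are $O_\prec(\sqrt{N\eta})$. By \eqref{eq:G}, the operator
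$X\mapsto GX+XG^\top$ has the bounded inverse
$X\mapsto\int_0^\infty e^{-tG}Xe^{-tG^\top}dt$. Therefore
\begin{equation}\label{eq:Gamma}
 \Gamma'(i)=i\eta\Sigma+O_\prec(\sqrt{N\eta}),
 \qquad\text{where } G\Sigma+\Sigma G^\top=S .
\end{equation}

\subsubsection*{Step 2: The local quadratic fit}

By \eqref{eq:center}, every probe is within $O_\prec(h)$ of the root. Let
$W_v$ be the Brownian motion attached to direction $v$.
Lemma~\ref{lem:noise} gives
\[
 \bar y_v=g(z+hv)-S^{1/2}W_v(\nu)/\nu+O_\prec\big(b/\nu+h/\sqrt\nu\big).
\]
By Assumption~\ref{ass:smooth},
$g(z+hv)=y'+hG'v+h^2Q[v]+O_\prec(h^s)$, where $y'$ and $G'$ do not depend on
$v$ and $G'-G\prec N^{-1/2}$. Least squares on $\cV$ is a fixed linear map
that reproduces polynomials of degree two. Since $b\le C\sqrt\nu$, we obtain
\begin{equation}\label{eq:fit}
 \hG-G\prec\delta\coloneqq h^{s-1}+\frac1{h\sqrt\nu},\qquad
 \hQ-Q-\Xi\prec h^{s-2}+\frac{b}{h^2\nu}+\frac1{h\sqrt\nu}.
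\end{equation}
Here $\Xi$ is a deterministic linear function of $(W_v(\nu))_{v\in\cV}$. It is
a centered Gaussian quadratic map with $\E\|\Xi\|^2\le C/(h^4\nu)$. In both
modes $\delta\le CN^{-c}$. Since $K\ge2\|G^{-1}\|$, it follows that
$\hA-G^{-1}\prec\delta$.

In mode 1 we have $h^s\asymp\nu^{-1/2}$, and so
\begin{equation}\label{eq:fit1}
 \hA-G^{-1}\prec h^{s-1},\qquad \hQ-Q\prec h^{s-2}\le1 .
\end{equation}
In mode 0 we have $h\sqrt\nu\asymp N^a$, and the condition $a\le a_s$ says
that $h^s\le N^{-1/2}$. Hence $h^{s-1}\le N^{-3a/2}$ and
$h^{s-2}\le N^{1/2-3a}$. Using also $a\le1/4$, we get
\begin{equation}\label{eq:fit0}
 \hA-G^{-1}\prec N^{-a},\qquad \E\|\Xi\|^2\le CN^{1-5a},\qquad
 \hQ-Q-\Xi\prec\tau N^{-2a}.
\end{equation}
From now on, $\hA$, $\hQ$, and $\Xi$ refer to the estimates in use during the
current stage. They come from the previous stage and satisfy the same bounds.
In the first stage we set $\Xi=0$.

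\subsubsection*{Step 3: The corrected sum}

Define
\[
 \tilde u_j=u_j-\hA\big(\iota y_j-\hQ[u_j-z]\big),\qquad
 X(i)=\sum_{j\le i}(\tilde u_j-\xs).
\]
By \eqref{eq:expand}, \eqref{eq:center}, and $\sqrt\eta\le h$,
\begin{equation}\label{eq:X}
\begin{split}
 X(i)-Z(i)={}&(G^{-1}-\iota\hA)Y(i)+(\hA\hQ-G^{-1}Q)(\Gamma'(i))\\
 &+O_\prec\big(h^{s-2}N\eta+\sqrt{N\eta}+b\big).
\end{split}
\end{equation}

In mode 1, both $h^{s-1}\eta^{-1/2}$ and $h^{s-2}N\eta$ equal
$h^{s-4/3}N^{1/3}$. The exponent of this quantity is smaller than $1/2-a$
exactly when $a<\bar a_s$. Also $\sqrt{N\eta}=N^{1/6}h^{1/3}\le\tau N^{-c}$,
because $a\le1/3$. Hence \eqref{eq:main} and \eqref{eq:fit1} give
\begin{equation}\label{eq:X1}
 X(i)-G^{-1}S^{1/2}W'(i)\prec\tau N^{-c}\qquad\text{in mode 1, with }W'=W .
\end{equation}

In mode 0 we have $\eta^{-1/2}\asymp\tau$ and $N\eta=N^{2a}$. By
\eqref{eq:fit0},
\[
 \hA\hQ-G^{-1}Q=G^{-1}\Xi+O_\prec(\tau N^{-2a}),\qquad
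 \Xi\sqrt{N\eta}\prec\tau .
\]
Substituting these bounds and \eqref{eq:Gamma} into \eqref{eq:X} yields
\[
 X(i)=G^{-1}S^{1/2}\Big\{W(i)+\frac{i}{\sqrt n}U\Big\}+O_\prec(\tau),\qquad
 U=\sqrt n\,\eta\,S^{-1/2}\Xi(\Sigma).
\]
The drift term is too large to discard, but it can be absorbed into the
Brownian motion. The vector $U$ is centered Gaussian and independent of $W$,
and its covariance $\Omega$ satisfies
$\|\Omega\|\le CN\eta^2N^{1-5a}=CN^{-a}$. For $t\le n$, set
\[
 W'(t)=W(t)-\frac tnW(n)
 +\frac t{\sqrt n}(I+\Omega)^{-1/2}\Big(\frac{W(n)}{\sqrt n}+U\Big).
\]
This is a Brownian bridge plus an independent linear term of the correct
covariance, so it is a standard Brownian motion. It differs from
$W(t)+tU/\sqrt n$ by $O_\prec(\sqrt N\|\Omega\|)$. Thus
\begin{equation}\label{eq:X0}
 X(i)-G^{-1}S^{1/2}W'(i)\prec\tau\qquad\text{in mode 0}.
\end{equation}
In either mode, the processes $W'$ of different stages are functions of
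disjoint collections of independent Brownian motions. They are therefore
independent.

\subsubsection*{Step 4: The number of corrections}

The $j$th main query adds
\[
 f_j=\rho(u_j-z)-(1+\rho)\hA\big(\iota y_j-\hQ[u_j-z]\big)
 =(1+\rho)(\tilde u_j-z)-(u_j-z)
\]
to $D$. Let $J_l$ be the number of corrections in window $l$, and put
$J=\sum_lJ_l$. The value of $q$ after that window obeys the queueing recursion
$q_l=(q_{l-1}+J_l-2)_+$, with $q_0=0$. We claim that
\begin{equation}\label{eq:queue}
 \max\|D\|\le(K+1)\tau\ \text{ w.o.p.},\qquad q_l\prec1,\qquad
 \begin{cases}J\le3m\ \text{ w.o.p.}&\text{in mode 1},\\
 J\prec N^a&\text{in mode 0}.\end{cases}
\end{equation}

In mode 0, the preceding steps give
$f_j\prec\rho\sqrt\eta+(1+N^{1/2-5a/2})\eta\le CN^{-1/2}$. This proves the
first claim. Over $\ell$ main queries, the increments total
$O_\prec(\tau N^{-a})$ in norm. Hence w.o.p.\ $J_l\le1$ and $q_l=0$ for all
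$l$. Finally, $J\le\sum_j\|f_j\|/(K\tau)\prec N^a$.

In mode 1, $f_j\prec b\le\tau N^{-c}$, which proves the first claim. Since
$a\ge1/6$, we have $\ell\sqrt\eta\le C\tau h^{1/3}$. By \eqref{eq:main},
\eqref{eq:center}, and \eqref{eq:X1}, uniformly over $i<i'\le i+\ell$,
\[
 \sum_{i<j\le i'}f_j=(1+\rho)\{Z(i')-Z(i)\}+O_\prec(\tau N^{-c}).
\]
Suppose that two consecutive corrections in one window follow main queries $i$
and $i'$. The left side then has norm greater than $K\tau$. By \eqref{eq:G},
w.o.p.\ all such pairs satisfy
\begin{equation}\label{eq:move}
 \|W(i')-W(i)\|>\frac{(K-1)\tau}{4L^3}\ge6\sqrt d\,\tau .
\end{equation}

Starting at time $(l-1)\ell$, mark each time at which $W$ reaches distance
$3\sqrt d\,\tau$ from its position at the previous mark, or at the start. Let
$E_l$ be the number of marks up to time $l\ell$. An interval $(i,i']$ that
satisfies \eqref{eq:move} contains a mark, so w.o.p.\ $J_l\le1+E_l$ for all
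$l$.

The $E_l$ are independent. Doob's inequality and the strong Markov property
give $\Pp(E_l\ge j)\le9^{-j}$, and thus $\E e^{E_l-1}\le1$. On the event just
described, solving the queueing recursion gives
\[
 \max_lq_l\le\max_{0\le l'\le l\le m}\ \sum_{l'<j\le l}(E_j-1).
\]
The right side exceeds $x>0$ with probability at most $m^2e^{-x}$. Hence
$q_l\prec1$, and $J\le2m+q_m\le3m$ w.o.p. This proves \eqref{eq:queue}.

\subsubsection*{Step 5: From main queries to all queries}

By induction, the first $l$ windows contain exactly $l(\ell+3w)+wq_l$ queries.
Suppose that the stage has made $t$ queries $x'_1,\dots,x'_t$, of which $i$
were main queries, and that it is in window $l$. Since
$q_{l-1}+J_l\le q_l+2$,
\begin{equation}\label{eq:clock}
 |t-(1+\rho)i|\le w(q_l+5)\prec w .
\end{equation}

By \eqref{eq:queue}, w.o.p.\ no correction is clipped. The displacements
$x'_j-z$ of the corrective queries then sum to $\sum_{j\le i}f_j+O(\tau)$,
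even in the middle of a correction. Those of the probes sum to $O(1)$, because
$\cV$ sums to zero. Those of the idle queries vanish. Consequently, w.o.p.,
\begin{equation}\label{eq:stage}
\begin{split}
 \sum_{j\le t}(x'_j-\xs)
 &=(1+\rho)X(i)+\{t-(1+\rho)i\}(z-\xs)+O(\tau)\\
 &=(1+\rho)X(i)+O(\tau).
\end{split}
\end{equation}
The last equality uses \eqref{eq:center}, \eqref{eq:clock}, and
$wN^{-1/2}\le C\tau N^{-2a}$.

\subsection{Completion of the proof of Theorem~\ref{thm:upper}}

We restore the stage index. Let $k_1$ be the least $k$ with $2^k\ge T+1$. The
first $T+1$ queries belong to stages $k\le k_1$.

\medskip\noindent\emph{Cost and size of the iterates.}
By \eqref{eq:clock}, a stage has $O(N)$ queries w.o.p. By \eqref{eq:main},
\eqref{eq:center}, and \eqref{eq:queue}, the sum of their squared errors is
w.o.p.\ at most
\[
 C\nu h^2+CJ\tau^2/w+O_\prec(N\eta),\qquad\text{where }\tau^2/w\asymp N^a .
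\]
In mode 0, each term is $O_\prec(N^{2a})$. In mode 1, we have
$\nu h^2\le CN^{1-1/s}\le CN^{3a}$, $J\le CN^{2a}$, and $N\eta\le N^{1/3}$, so
the sum is at most $CN^{3a}$ w.o.p. By \eqref{eq:crude}, the exceptional
events contribute $O(1)$ to the expectation. Summing over $k\le k_1$ proves
both cost bounds.

Since $\tau/w\asymp N^{2a-1/2}$, the iterates are bounded when $a\le1/4$. All
queries of a stage are within $O_\prec(h+\tau/w)$ of the root. For $a<1/4$,
the Borel--Cantelli lemma therefore gives almost sure convergence.

\medskip\noindent\emph{Brownian approximation.}
We may assume that $T$ is large. Put $n_k^+=(1+\rho_k)n_k$. On $[0,n_k^+]$,
the process $t\mapsto(1+\rho_k)W'_k(t/(1+\rho_k))$ is $\sqrt{1+\rho_k}$ times
a standard Brownian motion. Apply Lemma~\ref{lem:dilate} independently for
each $k\le k_1$, with $x=k_1-k+1$. This gives independent standard Brownian
motions $W^*_k$ such that
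\begin{equation}\label{eq:undilate}
 \max_{i\le n_k}\big\|(1+\rho_k)W'_k(i)-W^*_k((1+\rho_k)i)\big\|
 \le C\tau_k(k_1-k+1)\qquad\text{for all }k\le k_1,
\end{equation}
outside an event of probability at most
\[
 C\sum_{k\le k_1}2^{-ak}e^{-(k_1-k+1)^2/4}\le CT^{-a}.
\]
The right sides of \eqref{eq:undilate} sum to $O(T^{1/2-a})$. Concatenate the
$W^*_k$ and continue with independent increments to obtain one standard
Brownian motion $W^*$.

Call stage $k$ \emph{early} if $2^k\le T^{1/18}$. By \eqref{eq:crude}, the
early stages contain $O(T^{1/9})$ queries and contribute $O(T^{1/6})$ to any
partial sum. With probability $1-O(T^{-1})$, the norm of $W^*$ also stays
below $T^{1/6}$ up to time $O(T^{1/9})$. Note that $T^{1/6}\le T^{1/2-a}$. For
the remaining stages, all the w.o.p.\ statements hold simultaneously with
probability $1-O(T^{-1})$.

Consider mode 1. Suppose that query $t\le T+1$ belongs to a stage $k$ that is
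not early, and that this stage has made $i$ main queries by then. Put
$t'=\sum_{l<k}n_l^++(1+\rho_k)i$. For queries in early stages, put $t'=t$.
Summing \eqref{eq:X1}, \eqref{eq:clock}, \eqref{eq:stage}, and
\eqref{eq:undilate} over stages gives
\[
 \Big\|\sum_{j\le t}(x_j-\xs)-G^{-1}S^{1/2}W^*(t')\Big\|\le CT^{1/2-a},\qquad
 |t-t'|\le\delta_T\coloneqq C\big(T^{1/9}+T^{1-5a/2}\big),
\]
for all $t\le T+1$, with probability $1-O(T^{-a})$.

By the reflection principle and a union bound, with probability $1-O(T^{-1})$
the oscillation of $W^*$ over every subinterval of $[0,CT]$ of length
$\delta_T+2$ is $O(\sqrt{\delta_T\log T})=o(T^{1/2-a})$. This accounts for the
time shift and for linear interpolation. Since $\|x_1-\xs\|\le L$,
\[
 \Pp\Big(\sup_{0\le r\le1}\big\|\Phi_T(r)-T^{-1/2}G^{-1}S^{1/2}W^*(Tr)\big\|
 >CT^{-a}\Big)\le CT^{-a}.
\]
This proves (i). In mode 0, use \eqref{eq:X0} in place of \eqref{eq:X1}. The
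error threshold is multiplied by $T^\gamma$, which proves (ii). \qed

\section{Related Work}\label{sec:related}

\subsection*{Quantitative trajectory approximations}

The closest work is \cite{LLZ}. The problem, the metric $\dP$, and the
identification of algorithmic smoothing as an obstruction all come from that
paper. Its upper bound allows general martingale-difference noise, which we do
not treat. For i.i.d.\ noise and matching trajectory moments, its optimized
exponent is $\min\{(p-2)/(2p+2),\,p/(6p+4)\}$. Theorem~\ref{thm:upper} reaches
every exponent below $\min\{1/2-1/p,\bar a_s,1/3\}$, which is larger for every
$p>2$.

Keslin and Wu \cite{KW} couple the accumulated errors of constant-step
stochastic gradient descent with those of a Gaussian linear recursion, also
using the G\"otze--Zaitsev inequality. They reduce the bias by burn-in or by
Richardson--Romberg extrapolation. Their extrapolation evaluates each
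observation at two points and so lies outside our oracle model. We know of no
earlier lower bound for the Brownian approximation of \eqref{eq:path} that
applies to all algorithms.

\subsection*{Endpoint approximation and sequential design}

Belomestny, Naumov, and Samsonov \cite{BNS} show that averaged stochastic
gradient descent with power-law steps has Kolmogorov error at least of order
$T^{-1/4}$ at the endpoint, on a fixed smooth example. For $s>8/3$ and $p>6$,
our bound for the whole path is of smaller order. They also bound the
information about the Jacobian by the cumulative squared error. Our argument
concerns the information about the root that distant queries lose.

The cost criterion goes back to Lai and Robbins \cite{LR}. Estimating the
slope from perturbed queries goes back to Venter \cite{Venter}. One-step
Newton corrections, clipping, and resetting are standard devices.

\subsection*{Tracking a Brownian path}

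Lifshits and Setterqvist \cite{LS} show that the least kinetic energy of a
function within $\varepsilon$ of a Brownian path is of order
$\varepsilon^{-2}$. The term $B^{-1/2}$ in Theorem~\ref{thm:lower} reflects
this fact. The other terms combine roughness with the loss of statistical
information. Acting only when an error crosses a threshold is the principle of
event-triggered control \cite{AB}. Here it avoids the logarithm that periodic
corrections would incur.

\section{Conclusion}\label{sec:conclusion}

A Brownian partial-sum path needs iterates that move, while an efficient
average needs iterates that stay near the root. This conflict determines the
optimal rates. Under a quadratic remainder, the best exponent is $1/6$ at cost
$O(\sqrt T)$ and $1/4$ for bounded iterates. For smoother mean fields and
unrestricted iterates, it is $1/3$.

One range is not settled here. For $s<8/3$ and $r>3\bar a_s$, our bounds place
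the exponent between $\bar a_s$ and $\min\{r,1\}/3$. In particular, the
unrestricted exponent for $s=2$ lies in $[2/7,1/3]$. The sharp dependence on
$p$ for heavier tails, dependent data, and growing dimension also remain open.

\begin{thebibliography}{99}
\small
\bibitem{AB} K.~J. \AA str\"om and B.~Bernhardsson. Comparison of Riemann and
Lebesgue sampling for first order stochastic systems. \emph{Proc.\ 41st IEEE
Conference on Decision and Control}, 2002.
\bibitem{BNS} D.~Belomestny, A.~Naumov, and S.~Samsonov. Lower bounds on
inference complexity for Polyak--Ruppert averaged stochastic gradient descent.
arXiv:2611.01155, 2026.
\bibitem{Burk} D.~L. Burkholder. Distribution function inequalities for
martingales. \emph{Ann.\ Probab.} 1:19--42, 1973.
\bibitem{GZ} F.~G\"otze and A.~Yu. Zaitsev. Rates of approximation in the
multidimensional invariance principle for sums of i.i.d.\ random vectors with
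finite moments. \emph{Zap.\ Nauchn.\ Sem.\ POMI} 368:110--121, 2009. The
inequality is restated as Theorem~2 of arXiv:1203.5695.
\bibitem{KW} J.~Keslin and W.~B. Wu. Strong Gaussian approximation of constant
learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
\bibitem{LR} T.~L. Lai and H.~Robbins. Adaptive design and stochastic
approximation. \emph{Ann.\ Statist.} 7:1196--1221, 1979.
\bibitem{Lee} S.~Lee, Y.~Liao, M.~H. Seo, and Y.~Shin. Fast and robust online
inference with stochastic gradient descent via random scaling. \emph{Proc.\
AAAI Conference on Artificial Intelligence}, 2022.
\bibitem{LLZ} X.~Li, J.~Liang, and Z.~Zhang. Weak convergence rates for
partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338,
2026.
\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings
accompanying Wiener process. \emph{Stochastic Process.\ Appl.} 125:401--427,
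2015.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J.\ Control Optim.} 30:838--855, 1992.
\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method.
\emph{Ann.\ Math.\ Statist.} 22:400--407, 1951.
\bibitem{Ruppert} D.~Ruppert. Efficient estimations from a slowly convergent
Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{Strassen} V.~Strassen. The existence of probability measures with
given marginals. \emph{Ann.\ Math.\ Statist.} 36:423--439, 1965.
\bibitem{Venter} J.~H. Venter. An extension of the Robbins--Monro procedure.
\emph{Ann.\ Math.\ Statist.} 38:181--190, 1967.
\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Clipped noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
On the stated ball, $\E\|H(x,\xi)\|^p\le C$. Clipping therefore changes the
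mean by $O(b^{1-p})=O(b/N)$ and the second moment by $O(b^{2-p})=O(b^2/N)$. By
Assumption~\ref{ass:noise} and the Cauchy--Schwarz inequality, the second
moment of $H(x,\xi)$ is $S+O(\|x-\xs\|)$. This proves \eqref{eq:clip}.

For a given array, put
$\zeta_j=\clip_bH(\xs,\xi_j)-\E\clip_bH(\xs,\xi)$ and
$\chi_j=y_j-\E_{j-1}y_j-\zeta_j$. Since $n'\le CN$,
\[
 \sum_{j\le i}\{y_j-g(v_j)\}=\sum_{j\le i}\zeta_j+\sum_{j\le i}\chi_j+O(b).
\]
The $\chi_j$ are martingale differences of norm at most $4b$. Clipping is
$1$-Lipschitz, so $\E_{j-1}\|\chi_j\|^2\le L^2\|v_j-\xs\|^2$. The $v_j$ are
bounded, so the hypothesis implies that every fixed $L^\mu$ norm of
$\max_j\|v_j-\xs\|$ is $O(N^\gamma\sigma)$ for each $\gamma>0$.
Lemma~\ref{lem:cited}(b) and Markov's inequality give
$\sum_{j\le i}\chi_j\prec\sigma\sqrt{n'}+b$.

The covariance $S_b$ of $\zeta_j$ equals $S+O(b^2/N)$. For large $k$, its
condition number is therefore bounded, and $S_b^{1/2}=S^{1/2}+O(b^2/N)$. For
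$\mu\ge p$, we have $n'\E\|\zeta_1\|^\mu\le C(2b)^\mu$ with $C$ independent of
$\mu$. Choose $\mu_k\to\infty$ so slowly that the constant in
Lemma~\ref{lem:cited}(a) satisfies $C(\mu_k,d)\le k$ for large $k$. That lemma
supplies a standard Brownian motion $W$ with
\[
 \Big\|\max_{i\le n'}\Big\|\sum_{j\le i}\zeta_j+S_b^{1/2}W(i)\Big\|
 \Big\|_{L^{\mu_k}}\le Ckb .
\]
By Markov's inequality, this maximum is $O_\prec(b)$. Replacing $S_b^{1/2}$ by
$S^{1/2}$ adds $O_\prec(b^2/\sqrt N)=O_\prec(b)$.

We realize $W$ by sampling from its conditional law given $(\zeta_j)$, with
independent randomness for each array. This makes the pairs independent. For
the finitely many small $k$, any choice of $W$ that preserves this
independence will do.
\end{proof}

\subsection{Removing a dilation}

\begin{proof}[Proof of Lemma~\ref{lem:dilate}]
By scaling and a union bound over coordinates, we may take $n=d=1$. Fix
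$y\ge1$, and transport the standard normal law to the centered normal law of
variance $\lambda^2$ as follows. On $[-y,y]$, multiply by $\lambda$. On
$\{|v|>\lambda y\}$, leave the mass in place. This is possible because
$\sigma^{-1}e^{-v^2/(2\sigma^2)}$ increases in $\sigma\le|v|$, so the second
density dominates the first there. Match the remaining mass arbitrarily.

We obtain standard normal variables $\zeta,\zeta^*$ with
\begin{equation}\label{eq:oned}
 \Pp\big(|\lambda\zeta-\zeta^*|>(\lambda-1)y\big)
 \le\Pp(y<|\zeta^*|\le\lambda y)\le(\lambda-1)e^{-y^2/4}.
\end{equation}

In the L\'evy--Ciesielski expansion of Brownian motion, level $j\ge0$ has at
most $2^j$ independent standard normal coefficients. They multiply functions
with nonoverlapping supports and height at most $2^{-j/2}$. Couple the
coefficients independently by \eqref{eq:oned}, with $y=x+j$ at level $j$. The
total failure probability is at most
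\[
 (\lambda-1)\sum_{j\ge0}2^je^{-(x+j)^2/4}\le C(\lambda-1)e^{-x^2/4}.
\]
If no coefficient fails, the uniform error is at most
$(\lambda-1)\sum_j2^{-j/2}(x+j)\le C(\lambda-1)x$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}. All constants in this section are absolute.
It suffices to prove the three bounds for every $\varepsilon>\varepsilon_T$
with $\varepsilon\ge T^{-1/2}$. Indeed, (i) then shows that
$\varepsilon_T>T^{-1/2}$ for large $T$, and we can let
$\varepsilon\downarrow\varepsilon_T$. By decreasing $c$, we may also assume
that $\varepsilon$ is below a small absolute constant.

Let $\Pp_j$ be the law of the seed and the first $T+1$ responses under
$\cM_j$, with expectation $\E_j$. Put
\[
 v_t=e_1^\top x_{t+1},\qquad V=\sum_{t=1}^T\min\{v_t^2/h^2,1\}.
\]

\subsection{An efficient endpoint allows few distant queries}

We show that
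\begin{equation}\label{eq:few}
 \Pp_0(V\le C\varepsilon T)\ge0.9 .
\end{equation}
By \eqref{eq:pair}, $g_0(x_t)-g_1(x_t)=\delta_te_1$, where
$\delta_t=T^{-1/2}\phi(e_1^\top x_t/h)$ is predictable. Under $\Pp_0$, the
likelihood ratio $R=d\Pp_1/d\Pp_0$ satisfies
\[
 \log R=M-\mathcal I/2,\qquad M=-\sum_{t\le T+1}\delta_t\,e_1^\top\xi_t,\qquad
 \mathcal I=\sum_{t\le T+1}\delta_t^2\le\bar{\mathcal I}\coloneqq1+1/T .
\]
Since $1-e^{-x}\ge\min\{x,1\}/2$ for $x\ge0$, the lost information
$\omega=\bar{\mathcal I}-\mathcal I$ satisfies $V/(2T)\le\omega\le2$.

We restore this information with an independent standard normal variable
$\zeta$, by setting
\[
 R'=R\exp(\sqrt\omega\,\zeta-\omega/2).
\]
Successive conditioning gives
$\E_0\exp\{\beta(M+\sqrt\omega\,\zeta)-\beta^2\bar{\mathcal I}/2\}=1$ for
every real $\beta$. Hence $\log R'$ is normal with mean $-\bar{\mathcal I}/2$
and variance $\bar{\mathcal I}$, whatever the algorithm.

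Let $\psi(x)=x/(1+x)$ and $\Psi(i)=\E\psi(e^{\sqrt i\,\zeta-i/2})$. The
quantity $\E_0\psi(R)$ is an affine function of the Vincze--Le Cam divergence.
We use it because its variational formula involves only bounded functions.
Since $\Psi$ is Lipschitz on $[1,2]$,
\begin{equation}\label{eq:full}
 \E_0\psi(R')=\Psi(\bar{\mathcal I})\ge\Psi(1)-C/T .
\end{equation}

For every real $f$, we have $f^2+R(1-f)^2\ge\psi(R)$, with equality at
$f=\psi(R)$. Thus every statistic $f$ satisfies
\[
 \E_0\psi(R)\le\E_0f^2+\E_1(1-f)^2 .
\]
Take $f=\psi(e^{Y-1/2})$ with $Y=T^{-1/2}\sum_tv_t$. Under $\cM_j$, we have
$Y=j+e_1^\top\Phi_T(1)$. Time changes fix the endpoint, so $Y$ can be coupled
with a normal variable of mean $j$ and variance one to within $\varepsilon$,
except with probability $\varepsilon$.

For these two normal laws, $e^{Y-1/2}$ is the likelihood ratio, so the right
side of the last display would equal $\Psi(1)$. Both $f^2$ and $(1-f)^2$ are
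bounded Lipschitz functions of $Y$. It follows that
$\E_0\psi(R)\le\Psi(1)+C\varepsilon$. With \eqref{eq:full}, this gives
\begin{equation}\label{eq:gap}
 \E_0\psi(R)-\E_0\psi(R')\le C\varepsilon .
\end{equation}

The conditional mean of $R'$ given the seed and responses is $R$, and
\[
 \psi(R)+\psi'(R)(R'-R)-\psi(R')=\frac{(R'-R)^2}{(1+R)^2(1+R')}\ge0 .
\]
On the event $\{|\log R|\le6,\ \zeta\le-1\}$, we have
$R'\le Re^{-\sqrt\omega}$, so the right side is at least $c\omega$. Taking
expectations and using \eqref{eq:gap}, we obtain
\[
 \E_0\big[\omega\,1\{|\log R|\le6\}\big]\le C\varepsilon .
\]
Finally, $\Pp_0(|\log R|>6)\le\Pp_0(|M|>5)\le2/25$. Markov's inequality and
$V\le2T\omega$ prove \eqref{eq:few}.

\subsection{A nearly Brownian path makes many moves}

Work under $\cM_0$ and write $F=e_1^\top\Phi_T$. Couple the algorithm with a
standard scalar Brownian motion $W$ so that $d_{\mathrm S}(F,W)<\varepsilon$
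with probability at least $1-\varepsilon$.

Consider the $\lfloor\varepsilon^{-2}\rfloor$ consecutive intervals of length
$\varepsilon^2$ that start from zero. The increments of $W$ over them are
independent. Each has absolute value at least $3\varepsilon$ with the same
positive probability, which does not depend on $\varepsilon$. By Chebyshev's
inequality, at least $c_0\varepsilon^{-2}$ of them do so with probability at
least $0.9$.

Suppose that both events occur. Choose a time change $\lambda$ whose
difference quotients are at least $e^{-\varepsilon}\ge1/2$ and for which
$\sup|F\circ\lambda-W|<\varepsilon$. Taking images under $\lambda$, we find at
least $c_0\varepsilon^{-2}$ nonoverlapping intervals on each of which $F$
changes by at least $\varepsilon$. Call them \emph{active}. Each has length at
least $\varepsilon^2/2\ge1/(2T)$.

The variation of $F$ on the grid cell $[(t-1)/T,t/T]$ is $|v_t|/\sqrt T$.
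Hence
\begin{equation}\label{eq:rough}
 \sum_{t=1}^T|v_t|\ge c_0\sqrt T/\varepsilon .
\end{equation}

\subsection{Combining the two constraints}

In case (ii), Markov's inequality gives $\sum_tv_t^2\le10B$ with probability
at least $0.9$. All the required events therefore occur together with positive
probability, and we fix an outcome at which they do. Call $t$ \emph{distant}
if $|v_t|>h$. By the definition of $V$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
 \#\{t:\ t\text{ is distant}\}\le V\le C\varepsilon T,\qquad
 \sum_{t\text{ not distant}}|v_t|\le h\sqrt{TV}.
\end{equation}

\medskip\noindent\emph{Part (i).}
A grid cell overlaps at most three active intervals in positive length. If
$3V<c_0\varepsilon^{-2}/2$, then at least $c_0\varepsilon^{-2}/2$ active
intervals overlap no distant cell. In that case \eqref{eq:split} gives
\[
 \frac{c_0\sqrt T}{2\varepsilon}\le h\sqrt{TV}\le\sqrt{TV}.
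\]
So $V\ge c\varepsilon^{-2}$ in either case. Since $V\le C\varepsilon T$, we
conclude that $\varepsilon^3\ge c/T$.

\medskip\noindent\emph{Part (ii).}
The left side of \eqref{eq:rough} is at most $\sqrt{10TB}$, so
$\varepsilon\ge cB^{-1/2}$. By \eqref{eq:split}, it is also at most
$h\sqrt{TV}+\sqrt{10BV}$. Squaring gives
\[
 T\varepsilon^{-2}\le CV(Th^2+B)\le C\varepsilon T(Th^2+B),
\]
and therefore $\varepsilon\ge c(B+Th^2)^{-1/3}$.

\medskip\noindent\emph{Part (iii).}
By \eqref{eq:rough} and \eqref{eq:split},
\[
 c_0\sqrt T/\varepsilon\le h\sqrt{TV}+AV
 \le C\big(hT\sqrt\varepsilon+A\varepsilon T\big).
\]
Hence $\varepsilon\ge c(Th^2)^{-1/3}$ or
$\varepsilon\ge cA^{-1/2}T^{-1/4}$. This completes the proof. \qed

\end{document}
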